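\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{bbm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\rl}{\underline r}
\newcommand{\ru}{\bar r}
\newcommand{\by}{\mathbf y}
\newcommand{\bu}{\mathbf u}
\newcommand{\bx}{\mathbf x}
\newcommand{\bc}{\mathbf c}
\newcommand{\bo}{\mathbf 0}
\begin{document}

\title{A Forecast Band One Charger Wide Is as Good as Foresight for EV Fleets under Flat Net Energy Metering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the charging of many electric vehicles (EVs) from behind-the-meter renewables under net energy metering. With one EV and a flat tariff, procrastination pays the bill of a clairvoyant on every renewable path. With two EVs, no causal policy does so in general. We find the forecast accuracy at which the transition occurs. Suppose that the sessions are known and that the renewable available for charging in each interval lies in a known band no wider than the smallest charger rating present. Then, under a flat tariff, one causal policy attains the clairvoyant bill on every path, for any number of EVs with any arrival times, deadlines, and feasible demands. For any greater width, two EVs can force a loss proportional to the horizon. Under time-of-use tariffs, the loss in such a band is bounded by the rate changes times the band widths. Two further results for flat tariffs assume no band. In a community of $n$ i.i.d.\ bounded households with random sessions and a fixed horizon, a causal policy attains the clairvoyant bill except with probability exponentially small in $n$, at any traffic level. With known sessions and independent renewables that have mass bounded below on every one-charger range up to the site capacity, the expected loss per EV is bounded independently of the session lengths.
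\end{abstract}

\section{Introduction}
We study how a prosumer should share behind-the-meter (BTM) distributed energy resources (DER) among many electric vehicles (EVs). The prosumer may be a household, a depot, or an energy community. It is billed under net energy metering (NEM), so an imported kWh costs more than an exported kWh earns. Each EV has its own arrival time, deadline, demand, and charger rating.

For one EV, Jeon, Tong, and Zhao \cite{jeon22} showed that the underlying stochastic dynamic program (DP) is solved by a procrastination threshold policy. When the tariff is flat and other consumption is exogenous, this policy needs no model of the renewables and is optimal on every path \cite{jeon25}. For many EVs, procrastination still decides when to import and export \cite{jeon26}. It does not decide which EVs receive the renewable in the net-zero zone, and that allocation is described in \cite{jeon26} as generally intractable.

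The difficulty is a conflict between two risks. An EV with an early deadline may leave before more renewable arrives. An EV with a large demand may be unable to absorb a later surge through its charger. We show that the two risks can always be reconciled when the uncertainty in each interval is at most one charger rating. The renewable itself may be much larger, its forecast may have any shape, and the errors may accumulate over the whole horizon. A single EV cannot use more than one charger's worth of renewable, so it always meets this condition.

\subsection{Related works}
The closest works are \cite{jeon22,jeon25,jeon26}, which build on the NEM model of \cite{alahmed}. The community pricing rule of \cite{jeon26} is asymptotically optimal under conditions on the traffic. For stochastic deadline scheduling, \cite{xu} gives a partial priority order and \cite{yu} an asymptotically optimal index policy. These results do not give an exactly optimal allocation for a finite heterogeneous fleet.

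Causal scheduling cannot match clairvoyant scheduling in general. This is known for multiprocessors \cite{mok} and for rate-limited loads \cite{subramanian,winschermann}. The exceptions that we know of restrict the jobs or the supply level. Earliest deadline first is optimal when rate limits do not bind \cite{bitar}, and longest leftover duration first is optimal for a common window \cite{nayyar}. Nearest to our condition are zigzag profiles, where the number of identical processors moves between two consecutive values. For these, least laxity first is optimal when all jobs are released together \cite{sanlaville}. We allow a band around an arbitrary profile, arbitrary windows, and unequal ratings. Both earliest deadline first and least laxity first then fail (Sec.~\ref{sec:example}).

Regret that is bounded in the horizon is known for selection and packing problems whose resources share one horizon \cite{arlotto,vera}. We borrow from \cite{vera} the accounting of regret by one-step losses against hindsight. Our other tools are the flow model of preemptive scheduling \cite{horn}, the standard decomposition of a convex cost into price levels, and Frank's sandwich theorem \cite{frank}. The new step is to uncross cuts that belong to \emph{different} renewable paths.

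\subsection{Summary of results and contributions}
\begin{itemize}
\item Under a flat tariff, if the uncertainty in each interval is at most the smallest rating present, a causal policy attains the clairvoyant bill on every realization (Theorem~\ref{thm:main}). The width cannot be increased (Theorem~\ref{thm:sharp}). For known sessions, the same theorems bound the loss under time-of-use (TOU) tariffs and determine when it is zero for all fleets.
\item For known sessions, a flat tariff, equal ratings, and windows that are pairwise nested or disjoint, an explicit rule attains this optimum with two maximum flows per EV and interval (Theorem~\ref{thm:rule}). For general windows and ratings, it can be approached in polynomial time given a simulator of the future (Proposition~\ref{prop:look}).
\item For $n$ i.i.d.\ bounded households, a fixed horizon, and a flat tariff, centralized causal scheduling is exactly clairvoyant except with exponentially small probability (Theorem~\ref{thm:large}). No traffic or nondegeneracy condition is needed.
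\item For known sessions, a flat tariff, and independent, well-spread renewables, the expected loss per EV is bounded independently of the session lengths (Theorem~\ref{thm:long}).
\end{itemize}

We write $[x]_+=\max\{x,0\}$ and $x(J)=\sum_{i\in J}x_i$. Vectors indexed by loads are in boldface. All proofs are in the appendix.

\section{Problem Formulation}
Decisions are made in the billing intervals $t=1,\ldots,T$.

\subsection{EV charging and DER model}
\paragraph{Charging loads} Load $i\in\cN=\{1,\ldots,N\}$ has a window $W_i=\{a_i,\ldots,T_i\}$, a rating $\bar v_i$ in kWh per interval, and a real duration $k_i\in[0,|W_i|]$. It must receive $k_i\bar v_i$ within its window. The loads present in interval $t$ form the set $A_t$. A load is either one EV or a group of EVs with the same window and duration. The rating of a group is the sum of its members' ratings, and nothing is lost by charging the members in proportion to them.

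\paragraph{Uncertain arrivals} Windows and durations are known in advance. The rating is known to satisfy $\bar v_i\in[b_i,b_i+e_i]$ with $b_i>0$, and it is revealed at time $a_i$. This models a group of uncertain size. A load with $e_i=0$ is \emph{booked}. Let $M=\max_t|A_t|$ and $C=\max_t\sum_{i\in A_t}(b_i+e_i)$.

\paragraph{Remaining demand and constraints} The remaining demand starts at $y_{i,1}=k_i\bar v_i$ and follows $y_{i,t+1}=y_{i,t}-v_{i,t}$. The charging decision $\mathbf v_t$ is \emph{feasible} if, for $i\in A_t$,
\begin{equation}\label{eq:box}
[y_{i,t}-\tau_{i,t}]_+\le v_{i,t}\le c_{i,t}:=\min\{y_{i,t},\bar v_i\},
\end{equation}
where $\tau_{i,t}=(T_i-t)\bar v_i$ is the procrastination threshold of \cite{jeon22}. For $i\notin A_t$ we set $v_{i,t}=c_{i,t}=0$. Requiring completion is equivalent to the high incompletion penalty assumed in \cite{jeon22}.

\paragraph{BTM DER} Let $r_t$ be the DER generation less all other consumption. It is observed before $\mathbf v_t$ is chosen, and the net consumption is $z_t=v_t(\cN)-r_t$. Truncating $r_t$ below at $0$, or above at $C$, changes the bill by an amount that does not depend on the schedule. We therefore take $r_t\ge0$. The \emph{forecast band} is $r_t\in[\rl_t,\ru_t]$, with $\rl_t\ge 0$ and width $w_t=\ru_t-\rl_t$.

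\subsection{NEM TOU tariff model}
The payment in interval $t$ is
\[
P^{\pi_t}(z)=\pi_t^+[z]_+-\pi_t^-[-z]_+ .
\]
Let $\pi_{\max}=\max_t\pi_t^+$, and define the rate changes
\[
\alpha_t=\pi_t^+-\min_{s\le t}\pi_s^+,\qquad
\beta_t=\max_{s\le t}\pi_s^--\pi_t^- .
\]
The tariff is \emph{narrowing} if $\alpha_t=\beta_t=0$ for all $t$, that is, if the retail rate never rises and the sell rate never falls. A \emph{flat} tariff has constant rates and is narrowing. For a flat tariff we write $\Delta=\pi^+-\pi^-$.

\subsection{Causal scheduling and regret}
A \emph{realization} consists of the renewable path and the ratings. A \emph{causal} policy chooses a feasible $\mathbf v_t$ from what has been revealed by time $t$. Let $V_t(\by)$ be the least bill over $t,\ldots,T$ that completes $\by$ when the whole realization is known. The \emph{regret} of a policy on a realization is its bill minus the clairvoyant bill $V_1(\by_1)$. It equals $\sum_t\Gamma_t(\mathbf v_t)$, where
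\[
\Gamma_t(\bu)=P^{\pi_t}(u(\cN)-r_t)+V_{t+1}(\by_t-\bu)-V_t(\by_t)\ge0 .
\]
A policy with zero regret on every realization solves the stochastic DP for every joint distribution of renewables and ratings.

\subsection{Model assumptions}
\begin{enumerate}[label=A\arabic*.]
\item \textit{No arbitrage}: $\pi_t^-\ge0$ for all $t$, and $\max_t\pi_t^-<\min_t\pi_t^+$.
\item \textit{One-charger band}: whenever $A_t\ne\emptyset$,
\[
w_t+\sum_{i\in A_t}e_i\le\min_{i\in A_t}b_i .
\]
\end{enumerate}
A1 holds throughout. A2 is assumed only where stated. For booked EVs with a common rating $\bar v$, it reads $w_t\le\bar v$.

\section{Optimal fleet decision}
We first give the threshold on forecast accuracy. We then show how to compute the decisions, and finally treat two stochastic models in which no band is given.

\subsection{The one-charger threshold}
\begin{theorem}[Clairvoyant optimality]\label{thm:main}
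Assume A2.
\begin{enumerate}[label=(\alph*)]
\item If the tariff is narrowing, there is a causal policy with zero regret on every realization.
\item If all loads are booked, then for any tariff there is a causal policy whose regret on every path in the band is at most
\[
\sum_{t=1}^T\big(\alpha_t(\ru_t-r_t)+\beta_t(r_t-\rl_t)\big).
\]
\end{enumerate}
\end{theorem}

The policy uses the bands and no distribution. For one booked EV, truncation gives the band $[0,\bar v]$, so part (a) contains the fact that a single EV needs no forecast under a flat tariff. For a fleet made of large groups, A2 allows errors proportional to the size of the fleet.

The bound in part (b) involves neither the number of EVs nor the gap between the retail and sell rates. Consider the off-peak, on-peak, off-peak horizon of \cite{jeon22}. If the renewable is uncertain only in the first period, for instance because there is no solar surplus once the evening peak starts, the regret is zero.

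\begin{corollary}[Larger errors]\label{cor:out}
Let the loads be booked and the bands satisfy A2. If the path $r$ leaves the bands, running the policy on its projection $\hat r$ adds at most $\sum_t(\pi_t^+-\pi_t^-)|r_t-\hat r_t|$ to the regret on $\hat r$. In particular, with a flat tariff, a common rating $\bar v$, and bands of any widths, some causal policy has regret at most
\begin{equation}\label{eq:dead}
\frac{\Delta}{2}\sum_{t=1}^T[w_t-\bar v]_+ .
\end{equation}
\end{corollary}

Neither the condition on the width nor the condition on the tariff can be dropped.

\begin{theorem}[Sharpness]\label{thm:sharp}
\hfill
\begin{enumerate}[label=(\alph*)]
\item Fix a flat tariff, $0<\epsilon\le1$, and $T$ divisible by $4$. There is an instance with two booked EVs of rating $\bar v$ and $w_t\le(1+\epsilon)\bar v$ in which \eqref{eq:dead} equals $\Delta\epsilon\bar vT/8$, and every causal policy has at least this regret on some path.
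\item Fix a tariff and bands with $\ru_t>0$ for all $t$. If $(\alpha_s+\beta_s)w_s>0$ for some $s$, there is a single booked EV satisfying A2 for which no causal policy has zero regret on all paths.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} holds on every path, including paths that the prosumer influences. It therefore applies to the co-optimization in \cite{jeon22}. Let the generation less inflexible load be $\tilde r_t\in[\tilde r_t^{\rm lo},\tilde r_t^{\rm hi}]$. Let flexible device $j$ have a continuous concave utility on a bounded interval, and let $l_t^{(j)}(\pi)$ be its surplus-maximizing consumption at the linear price $\pi$. Put $l_t=\sum_jl_t^{(j)}$.

\begin{corollary}[Co-optimization]\label{cor:coopt}
Suppose that the tariff is narrowing and that A2 holds for
\[
\rl_t=[\tilde r_t^{\rm lo}-l_t(\pi_t^-)]_+,\qquad
\ru_t=[\tilde r_t^{\rm hi}-l_t(\pi_t^+)]_+ .
\]
Then every causal policy for consumption and charging is matched or improved in surplus, on every realization, by one that charges according to Theorem~\ref{thm:main}(a) with $r_t=[\tilde r_t-\mathbf 1^\top\mathbf d_t]_+$, where $\mathbf d_t$ is its consumption vector.
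\end{corollary}

In this setting the distribution of the renewables is needed only to choose the consumption.

\subsection{Computation of the charging decisions}
For a supply sequence $\sigma$ with entries in $[0,\infty]$, let the \emph{shortfall} $D_t(\by;\sigma)$ be the least amount of $\by$ left unserved when at most $\sigma_s$ may be used in each interval $s\ge t$. It is computed by one maximum flow.

Call the windows \emph{laminar} if any two are nested or disjoint. This includes a common arrival time with arbitrary deadlines, and a common deadline with arbitrary arrivals. In interval $t$, number the EVs present so that $W_1\supseteq\cdots\supseteq W_m$. Let $D^{j}$ be the shortfall of the fleet with EVs $1,\ldots,j$ removed. Start with $R=r_t$ and $\rho=\rl$, and do the following for $j=1,\ldots,m$.
\begin{enumerate}
\item Compute the reserve
\[
Q_j=D^j_{t+1}(\by_t;\rho)-D^j_{t+1}(\by_t-\bc_t;\rho).
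\]
\item Set $x_j=\min\{c_{j,t},[R-Q_j]_+\}$.
\item If $R>Q_j$, replace $R$ by $R-x_j$ and $\rho$ by $[\rho-\bar v]_+$.
\item Charge $v_{j,t}=\max\{x_j,\;y_{j,t}-\tau_{j,t}\}$.
\end{enumerate}

\begin{theorem}[Reserve and procrastinate]\label{thm:rule}
Suppose that the tariff is flat, the loads are booked with common rating $\bar v$, the windows are laminar, and $w_t\le\bar v$ for all $t$. Then this rule has zero regret on every path in the band.
\end{theorem}

The reserve $Q_j$ is the current energy that the EVs with shorter windows can put to use if the future supply is $\rho$. EV $j$ receives only what is left over, and it buys only what its threshold forces it to buy.

For general windows we use the \emph{look-ahead policy}, which minimizes the conditional expectation of $\Gamma_t(\bu)$ over the box \eqref{eq:box}. This is two-stage stochastic model predictive control. It plans as if the whole future will be revealed in the next interval, which is in general only a heuristic.

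\begin{proposition}[Look-ahead is exact]\label{prop:look}
Assume A2 and a narrowing tariff. For any joint distribution of the realization, the look-ahead policy has zero regret almost surely. If each minimization is replaced by $m$ stochastic subgradient steps, each using one conditional sample of the future and one linear program, the expected regret is at most $\pi_{\max}TC\sqrt{M/m}$.
\end{proposition}

\subsection{Large communities and long sessions}
Consider $n$ households behind one meter, as in \cite{jeon26}. Each has an exogenous net generation in $[-B,B]$ in every interval. Each also has a random finite list of feasible charging sessions with total rating at most $B$, and a session is revealed only when it starts. The households are independent and identically distributed (i.i.d.). Within a household, generation and sessions may have any joint distribution over time.

\begin{theorem}[Large communities]\label{thm:large}
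Fix $T$, the household distribution, and a narrowing tariff. There is $\nu>0$ such that, for every $n$, some causal policy satisfies
\[
\Pr(\text{regret}>0)\le4T^3e^{-\nu n}.
\]
Its expected regret, in total over the community, is at most $4\pi_{\max}BT^4ne^{-\nu n}$.
\end{theorem}

Aggregate supply and demand fluctuate by order $\sqrt n$. With high probability these fluctuations cause no regret, even when supply and demand are critically balanced. The theorem concerns centralized scheduling and does not address the pricing constraints of \cite{jeon26}.

Our last result covers independent renewables, as in \cite{jeon22}, whose fluctuations span many chargers. It also allows a dependent error smaller than one charger. Taking $w=0$ gives the independent model.

\begin{theorem}[Bounded loss per EV]\label{thm:long}
Let the tariff be flat and the loads be booked, with ratings at least $v_0$. Suppose that $[\xi_t]_+\le r_t\le[\xi_t+w]_+$, where $0\le w<v_0$, the $\xi_t$ are independent, and $(\xi_s)_{s>t}$ is independent of $(r_1,\ldots,r_t)$ for each $t$. Suppose also that
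\[
\Pr(\zeta<\xi_t\le\zeta+v_0-w)\ge\kappa>0
\]
for all $t$ and $\zeta\in[0,C]$. Then the look-ahead policy has expected regret at most
\[
16\,\Delta\,N\,\frac{MC^2}{\kappa^2v_0}.
\]
\end{theorem}

The bound per EV does not depend on the horizon, the lengths of the windows, or the demands.

\section{Numerical example}\label{sec:example}
The following instance can be checked by hand. The tariff is flat and $\bar v=4$. EV~S needs $2$ kWh in intervals $1$--$2$, and EV~L needs $6$ kWh in intervals $1$--$4$. We have $r_1=2$ and $r_3,r_4\in[0,4]$. The first decision of the rule in Theorem~\ref{thm:rule} depends on the band for $r_2$ as follows.

\begin{center}
\begin{tabular}{cccc}
\hline
Band for $r_2$ & Reserve & Charge to S & Charge to L\\
\hline
$[0,4]$ & 2 & 2 & 0\\
$[1,5]$ & 1 & 1 & 1\\
$[2,6]$ & 0 & 0 & 2\\
\hline
\end{tabular}
\end{center}

For the band $[1,5]$, the path $(2,1,4,4)$ requires giving S at least $1$ kWh now, and the path $(2,5,0,0)$ requires giving it at most $1$ kWh. Earliest deadline first and least laxity first both give it $2$ kWh. On the second path they import $2$ kWh, where the clairvoyant imports $1$ kWh. For the band $[0,6]$, which is wider than one charger, every causal policy imports at least $1$ kWh more than the clairvoyant on some path.

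\section{Conclusion}
Under a flat NEM tariff, the pathwise optimality known for one EV extends to every fleet whose forecast band is at most one charger wide, and this width is sharp. The same uncrossing argument yields exponentially small regret for large i.i.d.\ communities and bounded regret per EV for independent, well-spread renewables.

Several questions remain. Our general policy is defined by exponentially many linear inequalities, and we do not know a polynomial-time version that needs no simulator when windows are not laminar or ratings differ. For tariffs that are not narrowing, we bound the regret but do not solve the stochastic DP. Corollary~\ref{cor:coopt} leaves the consumption decision to be optimized. The constants in Theorems~\ref{thm:large} and~\ref{thm:long} are conservative, and we have not tested the policies on data.

\appendices
\section{Proofs}

\subsection{Lemmas used in the proofs}
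Fix a fleet with given ratings, an interval $t$, and remaining demands $\by\ge\bo$. Write $\bc$ for $\bc_t$, set $A_{T+1}=\emptyset$, and for $J\subseteq\cN$ define
\[
\bar v_s(J)=\sum_{i\in J\cap A_s}\bar v_i,\quad
g_t(J;\sigma)=\sum_{s=t}^T\min\{\sigma_s,\bar v_s(J)\}.
\]

\begin{lemma}\label{lem:flow}
The shortfall satisfies
\begin{align}
&D_t(\by;\sigma)=\max_J\{y(J)-g_t(J;\sigma)\}\label{eq:cut}\\
&\quad=\max_J\{y(J)-\min\{\sigma_t,c(J)\}-g_{t+1}(J;\sigma)\}.\label{eq:cut2}
\end{align}
If $\by$ can be completed, then $D_t(\by;\sigma)$ is the minimum of $\sum_{s\ge t}[v_s(\cN)-\sigma_s]_+$ over the schedules that complete it.
\end{lemma}
\begin{proof}
Join a source to load $i$ with capacity $y_i$, load $i$ to each interval $s\ge t$ of $W_i$ with capacity $\bar v_i$, and interval $s$ to a sink with capacity $\sigma_s$. The best cut with the loads $J$ on the source side has capacity $y(\cN\setminus J)+g_t(J;\sigma)$. The max-flow min-cut theorem gives \eqref{eq:cut}. Lowering the capacity of each arc $(i,t)$ to $c_i$ excludes no flow, which gives \eqref{eq:cut2}.

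Trimming a complete schedule down to $\sigma$ leaves the stated sum unserved, so that sum is at least $D_t$. Conversely, a maximum flow can be extended to a complete schedule by adding $D_t$ units.
\end{proof}

For $\bo\le\bu\le\bc$ define the loss
\[
L_t(\bu;\sigma)=[u(\cN)-\sigma_t]_++D_{t+1}(\by-\bu;\sigma)-D_t(\by;\sigma).
\]
Call $\sigma$ and $\sigma'$ \emph{compatible} if there is $s_1\in\{t,\ldots,T+1\}$ with the following two properties.
\begin{itemize}
\item One of the sequences is at least the other at all $s\ge s_1$.
\item If $s_1>t$, then $\sigma_t=\sigma'_t$, and $|\sigma_s-\sigma'_s|\le\min_{i\in A_s}\bar v_i$ for $t<s<s_1$. An empty minimum is $\infty$.
\end{itemize}
Sets $J$ and $J'$ \emph{cross at $s$} if both $J\setminus J'$ and $J'\setminus J$ meet $A_s$.

\begin{lemma}[Uncrossing two paths]\label{lem:uncross}
Let $\sigma,\sigma'$ be compatible and $J,J'\subseteq\cN$. After possibly exchanging $(\sigma,J)$ with $(\sigma',J')$, we have $\sigma_t\ge\sigma'_t$, and there is a set $E$ with $(J\setminus J')\cap A_t\subseteq E\subseteq J\setminus J'$ and
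\begin{multline}\label{eq:uncross}
g_{t+1}(J\setminus E;\sigma)+g_{t+1}(J'\cup E;\sigma')\\
\le g_{t+1}(J;\sigma)+g_{t+1}(J';\sigma').
\end{multline}
Moreover, for any sequences with $\sigma_s\ge\sigma'_s$ at all $s>t$, \eqref{eq:uncross} holds with $E=J\setminus J'$.
\end{lemma}
\begin{proof}
For $E\subseteq J\setminus J'$ put $\delta_s=\bar v_s(E)$, $h_s=\bar v_s(J\setminus E)$, and $h'_s=\bar v_s(J')$. The left side of \eqref{eq:uncross} minus the right side is
\begin{equation}\label{eq:change}
\sum_{s>t}\int_0^{\delta_s}\big(\mathbbm 1_{\sigma'_s>h'_s+\zeta}-\mathbbm 1_{\sigma_s>h_s+\zeta}\big)\,d\zeta .
\end{equation}
Term $s$ is nonpositive if $\delta_s=0$ or if $\sigma'_s\le\sigma_s+h'_s-h_s$. When $E$ contains $(J\setminus J')\cap A_s$, we have
\begin{equation}\label{eq:gap}
h'_s-h_s=\bar v_s(J'\setminus J).
\end{equation}
This is nonnegative, which proves the last claim. It is at least $\min_{i\in A_s}\bar v_i$ if the sets cross at $s$.

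Let $s_0$ be the first $s>t$ at which the sets do not cross.

If $s_0\ge s_1$, name the pairs so that $\sigma\ge\sigma'$ from $s_1$ on, and take $E=J\setminus J'$. Then $\sigma_t\ge\sigma'_t$. The terms with $s<s_1$ are nonpositive because the sets cross there. The other terms are nonpositive because $\sigma_s\ge\sigma'_s$.

If $s_0<s_1$, then $\sigma_t=\sigma'_t$. Name the pairs so that $J\setminus J'$ misses $A_{s_0}$, and take
\begin{equation}\label{eq:E}
E=\{i\in J\setminus J':T_i<s_0\}.
\end{equation}
Windows are intervals, so every load of $J\setminus J'$ present at some $s<s_0$ belongs to $E$. The terms with $s<s_0$ are nonpositive because the sets cross there. For $s\ge s_0$ we have $\delta_s=0$.
\end{proof}

We use Frank's sandwich theorem \cite{frank} in the following form. Let $p$ be supermodular and $q$ submodular on the subsets of a finite set, with $p\le q$ and $p(\emptyset)=q(\emptyset)=0$. Then some vector $\bu$ satisfies $p(S)\le u(S)\le q(S)$ for all $S$.

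\begin{lemma}[A common action]\label{lem:common}
If $\Sigma$ is a nonempty family of pairwise compatible sequences, there is $\bo\le\bu\le\bc$ with $L_t(\bu;\sigma)\le0$ for all $\sigma\in\Sigma$.
\end{lemma}
\begin{proof}
Truncating each $\sigma_s$ at $\bar v_s(\cN)$ preserves $L_t$ and compatibility, so assume that the sequences are finite. Add an element $0$ to $A_t$. For $S\subseteq A_t\cup\{0\}$, let $p(S)$ be the supremum of
\begin{equation}\label{eq:p}
y(J)-g_{t+1}(J;\sigma)-D_t(\by;\sigma)-\sigma_t\mathbbm 1_{0\in S}
\end{equation}
over $\sigma\in\Sigma$ and $J$ with $J\cap A_t=S\setminus\{0\}$. Let $q(S)=c(S)$ if $0\notin S$, and $q(S)=0$ otherwise. The function $q$ is the cut function of arcs $i\to0$ with capacities $c_i$, so it is submodular. By \eqref{eq:cut2}, $p\le q$.

To see that $p$ is supermodular, take $(\sigma,J)$ admissible for $S$ and $(\sigma',J')$ admissible for $S'$, named as in Lemma~\ref{lem:uncross}. Then $(\sigma,J\setminus E)$ is admissible for $S\cap S'$, and $(\sigma',J'\cup E)$ is admissible for $S\cup S'$. Compare the sums of \eqref{eq:p} over the old and the new pairs. The sums of the $y$ terms and of the $D_t$ terms are unchanged. By \eqref{eq:uncross}, the sum of the $-g_{t+1}$ terms does not decrease. The last terms change only if $0\in S\setminus S'$, and they then gain $\sigma_t-\sigma'_t\ge0$. Taking suprema gives
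\[
p(S\cap S')+p(S\cup S')\ge p(S)+p(S').
\]

Raise $p(\emptyset)$ and $p(A_t\cup\{0\})$ to $0$. This preserves supermodularity and $p\le q$. Let $\bu$ be given by the sandwich theorem. The full set gives $u_0=-u(A_t)$. The set $\{i\}$ gives $u_i\le c_i$, and its complement gives $u_i\ge0$. Put $u_i=0$ for absent loads. For any $\sigma$ and $J$, the lower bounds at $J\cap A_t$ and at $(J\cap A_t)\cup\{0\}$ together give
\[
[u(\cN)-\sigma_t]_++y(J)-u(J)-g_{t+1}(J;\sigma)\le D_t(\by;\sigma).
\]
Maximize over $J$ and use \eqref{eq:cut}.
\end{proof}

\begin{lemma}[Procrastination]\label{lem:proc}
Let the tariff be flat and suppose that $\by$ can be completed. Then $\Gamma_t(\bu)=\Delta L_t(\bu;r)$ for feasible $\bu$. If $\bo\le\bx\le\bc$ and $x(\cN)\le r_t$, the action $u_i=\max\{x_i,y_i-\tau_{i,t}\}$, $i\in A_t$, is feasible, and
\[
L_t(\bu;r)\le D_{t+1}(\by-\bx;r)-D_t(\by;r).
\]
\end{lemma}
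\begin{proof}
Since $P^{\pi_t}(z)=\pi^-z+\Delta[z]_+$, Lemma~\ref{lem:flow} gives
\[
V_t(\by)=\pi^-\Big(y(\cN)-\sum_{s\ge t}r_s\Big)+\Delta D_t(\by;r),
\]
and the first claim follows. The action is feasible because $y_i-\tau_{i,t}\le c_i$. Demand above $\tau_{i,t}$ cannot be served after $t$, so passing from $\bx$ to $\bu$ lowers $D_{t+1}$ by exactly $u(\cN)-x(\cN)$. This is at least $[u(\cN)-r_t]_+$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\emph{Price levels.} Let $I_s=[\pi_s^-+\beta_s,\ \pi_s^+-\alpha_s)$. These intervals are nonempty by A1 and shrink as $s$ grows. For a path $\rho$ in the band and $\lambda\ge0$, define
\[
\rho_s^\lambda=\begin{cases}
0,&\lambda<\pi_s^-,\\
\rl_s,&\pi_s^-\le\lambda<\pi_s^-+\beta_s,\\
\rho_s,&\lambda\in I_s,\\
\ru_s,&\pi_s^+-\alpha_s\le\lambda<\pi_s^+,\\
\infty,&\lambda\ge\pi_s^+.
\end{cases}
\]
For a total charge $X\ge0$, direct integration gives
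\begin{multline}\label{eq:layer}
P^{\pi_s}(X-r_s)+\pi_s^-r_s-\int_0^\infty[X-r_s^\lambda]_+\,d\lambda\\
=\alpha_s\big([X-r_s]_+-[X-\ru_s]_+\big)\\
-\beta_s\big([X-\rl_s]_+-[X-r_s]_+\big).
\end{multline}
The right side lies between $-\beta_s(r_s-\rl_s)$ and $\alpha_s(\ru_s-r_s)$.

\emph{The policy.} At time $t$, split each load with $a_i>t$ into a booked part of rating $b_i$ and an excess part of rating $\bar v_i-b_i$, both with duration $k_i$. This changes no shortfall, because a charge can be shared in proportion to the ratings. The \emph{known fleet} consists of the loads that have arrived and the booked parts.

Let $\Sigma$ be the family of all sequences $\sigma_s=[\rho_s^\lambda-\eta_s]_+$, $s\ge t$, where $\lambda\ge0$, the path $\rho$ is in the band with $\rho_t=r_t$, $\eta_t=0$, and $0\le\eta_s\le e(A_s)$. We check that $\Sigma$ is pairwise compatible for the known fleet. Take two members $\sigma,\sigma'$ with levels $\lambda\ge\lambda'$. Let $s_1$ be the first $s\ge t$ at which $\lambda$ and $\lambda'$ are not both in $I_s$, or $T+1$ if there is none.

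If $s_1>t$, then $\sigma_t=\sigma'_t=r_t$. For $t<s<s_1$ the sequences differ by at most $w_s+e(A_s)$, which by A2 is at most every rating of the known fleet present at $s$. For $s\ge s_1$ the levels are not both in $I_s$. In case (a) this means $\lambda\ge\pi_s^+$ or $\lambda'<\pi_s^-$, so $\sigma_s=\infty$ or $\sigma'_s=0$. In case (b) we have $\eta=0$, the five values that define $\rho_s^\lambda$ are in increasing order, and only the middle one depends on the path. In both cases $\sigma_s\ge\sigma'_s$.

The policy takes an action $\bu$ given by Lemma~\ref{lem:common} for the known fleet and $\Sigma$. To make it measurable, take the one of least Euclidean norm. The policy is causal.

\emph{No loss for the realized fleet.} Fix a realization and $\lambda$. For a set $H$ of excess parts, put $\sigma^H_s=[r_s^\lambda-\bar v_s(H)]_+$. Then $\sigma^H\in\Sigma$ and $\sigma^H_t=r_t^\lambda$. For a subset $J$ of the known fleet,
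\[
g_{t'}(J\cup H;r^\lambda)=g_{t+1}(H;r^\lambda)+g_{t'}(J;\sigma^H)
\]
for both $t'=t$ and $t'=t+1$, because no excess part is present at $t$. By \eqref{eq:cut}, for both values of $t'$ the shortfall of the realized fleet is
\[
\max_H\big\{y(H)-g_{t+1}(H;r^\lambda)+D^{\rm known}_{t'}(\,\cdot\,;\sigma^H)\big\}.
\]
The action has nonpositive loss for every $\sigma^H$ in the known fleet. Hence $L_t(\bu;r^\lambda)\le0$ in the realized fleet.

\emph{Conclusion.} For $\lambda\ge\pi_{\max}$ the supply is infinite and the initial shortfall is $0$. The shortfall therefore stays $0$, so every action is feasible and all demand is completed. For each $\lambda$, summing $L_t\le0$ over $t$ gives
\[
\sum_t[v_t(\cN)-r_t^\lambda]_+\le D_1(\by_1;r^\lambda).
\]
By Lemma~\ref{lem:flow}, the same sum for the clairvoyant schedule is at least $D_1(\by_1;r^\lambda)$. Integrate over $\lambda$ and apply \eqref{eq:layer} to both schedules. The regret is at most $\sum_t\big(\alpha_t(\ru_t-r_t)+\beta_t(r_t-\rl_t)\big)$, which is zero in case (a). \hfill\qedsymbol

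\subsection{Proofs of Corollaries \ref{cor:out} and \ref{cor:coopt}}
For every $X$, the difference $P^{\pi_t}(X-r_t)-P^{\pi_t}(X-\hat r_t)$ lies between $\pi_t^-(\hat r_t-r_t)$ and $\pi_t^+(\hat r_t-r_t)$. Applying this to the policy and to the clairvoyant schedule for $r$ gives the first claim of Corollary~\ref{cor:out}. For \eqref{eq:dead}, project onto the centered sub-bands of width $\min\{w_t,\bar v\}$.

For Corollary~\ref{cor:coopt}, simulate the given policy and project the consumption of each device onto $[l_t^{(j)}(\pi_t^+),l_t^{(j)}(\pi_t^-)]$. Marginal utility is at least $\pi_t^+$ below this interval and at most $\pi_t^-$ above it, whereas the marginal payment lies in $[\pi_t^-,\pi_t^+]$. With the charging held fixed, the surplus therefore does not fall. The resulting $r_t$ is known at time $t$ and lies in the band. By Theorem~\ref{thm:main}(a), replacing the charging does not raise the bill. \hfill\qedsymbol

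\subsection{Proof of Theorem \ref{thm:sharp}}
(a) Scale so that $\bar v=1$, and divide the horizon into four blocks of $n=T/4$ intervals. The bands in the blocks are $\{\epsilon\}$, $[0,1+\epsilon]$, $[0,1]$, and $[0,1]$. Thus \eqref{eq:dead} equals $\Delta n\epsilon/2$. EV~S needs $n\epsilon$ in blocks 1--2, and EV~L needs $n(1+\epsilon)$ in blocks 1--4. Consider the two paths with block values
\[
(\epsilon,1+\epsilon,0,0)\quad\text{and}\quad(\epsilon,0,1,\epsilon).
\]
The clairvoyant imports nothing on either path. It gives block~1 to L on the first and to S on the second. Regret is therefore $\Delta$ times the imported energy.

In block~1, a causal policy delivers the same amounts $x_S,x_L$ on both paths and imports at least $[x_S+x_L-n\epsilon]_+$. On the first path, L receives at most $n$ in block~2, so at least $n\epsilon-x_L$ is imported later. On the second path, at least $n\epsilon-x_S$ is imported in block~2. The imports on the two paths total at least $n\epsilon$, so one path has regret at least $\Delta n\epsilon/2$.

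(b) Give the EV the rating $\sum_j\ru_j$. Then A2 holds and the rate limit does not bind below.

Suppose that $\alpha_s>0$. Let $t<s$ be the last interval with $\pi_t^+<\pi_s^+$. Take the window $\{t,\ldots,s\}$, the supply $r_j=\rl_j$ for $j\ne s$, and the demand $\sum_{j=t}^{s-1}r_j+\ru_s$. If $r_s=\ru_s$, the net consumptions in the window sum to zero, and by A1 the unique optimum makes all of them zero. If $r_s=\rl_s$, they sum to $w_s$. In the window we have $P^{\pi_j}(z)\ge\pi_t^+z$, and for $j>t$ equality holds only at $z=0$. The unique optimum then has $z_t=w_s>0$. The two paths agree through time $t$, so no causal policy is optimal on both.

Suppose that $\beta_s>0$. Let $t<s$ be the last interval with $\pi_t^->\pi_s^-$. Take the window $\{t,\ldots,s\}$, the supply $r_j=\ru_j$ for $j\ne s$, and the demand $\sum_{j=t}^{s-1}r_j+\rl_s$. Put $\delta=\min\{w_s,\ru_t\}$. The same argument with $P^{\pi_j}(z)\ge\pi_t^-z$ shows that $r_s=\rl_s$ requires $z_t=0$, whereas $r_s=\rl_s+\delta$ requires $z_t=-\delta$. \hfill\qedsymbol

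\subsection{Proof of Theorem \ref{thm:rule}}
Put $f_j(\bx;\sigma)=D^j_{t+1}(\by-\bx;\sigma)$ for $\bo\le\bx\le\bc$. We need two facts. First, if $\bx\le\bx'$ and $\sigma\ge\sigma'$, then
\begin{equation}\label{eq:mono}
f_j(\bx;\sigma)-f_j(\bx';\sigma)\le f_j(\bx;\sigma')-f_j(\bx';\sigma').
\end{equation}
Indeed, let $J$ attain $f_j(\bx;\sigma)$ and $J'$ attain $f_j(\bx';\sigma')$ in \eqref{eq:cut}. Use $J\cap J'$ for $f_j(\bx';\sigma)$ and $J\cup J'$ for $f_j(\bx;\sigma')$. Then \eqref{eq:mono} follows from the last claim of Lemma~\ref{lem:uncross} and from $x'(J\cap J')+x(J\cup J')\le x(J)+x'(J')$.

Second, with $\sigma^-=[\sigma-\bar v]_+$,
\begin{equation}\label{eq:rec}
f_{j-1}(\bx;\sigma)=\max\{f_j(\bx;\sigma),\ \theta-x_j+f_j(\bx;\sigma^-)\},
\end{equation}
where $\theta$ does not depend on $\bx$. The two branches correspond to $j\notin J$ and $j\in J$ in \eqref{eq:cut}. Including $j$ lowers the supply seen by the other EVs to $\sigma^-$ on $W_j$. By laminarity, each remaining window is inside $W_j$ or disjoint from it. The EVs with disjoint windows are absent at $t$ and contribute a separate additive term. Lowering the supply outside $W_j$ as well therefore changes only $\theta$.

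Let $(R,\rho)$ be the values at the start of step $j$. By construction, $x_j+\cdots+x_m\le R$. We show by backward induction on $j$ that, for all $\rho\le\sigma\le\rho+\bar v$,
\begin{equation}\label{eq:ind}
f_{j-1}(\bx;\sigma)\le\max\{f_{j-1}(\bo;\sigma)-R,\ f_{j-1}(\bc;\sigma)\}.
\end{equation}
This is trivial for $j=m+1$, since $f_m$ does not depend on $\bx$. For $j\le m$, denote the right side by $\Phi$. We bound both branches of \eqref{eq:rec} by $\Phi$.

\emph{Case $R\le Q_j$.} Here $x_j=0$ and $(R,\rho)$ is unchanged. The first branch is at most $\Phi$ by the induction hypothesis and $f_j\le f_{j-1}$. The hypothesis at $\rho$ gives $f_j(\bo;\rho)-f_j(\bx;\rho)\ge R$. Since $\sigma^-\le\rho$, \eqref{eq:mono} gives the same inequality at $\sigma^-$. So the second branch is at most $f_{j-1}(\bo;\sigma)-R$.

\emph{Case $R>Q_j$.} The new budget is $R'=R-x_j\ge Q_j$, and the new band contains both $\rho$ and $\sigma^-$. The hypothesis at $\rho$ gives $f_j(\bx;\rho)\le f_j(\bc;\rho)$. By \eqref{eq:mono} the same holds at $\sigma\ge\rho$, so the first branch is at most $\Phi$. The hypothesis at $\sigma^-$ gives
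\[
f_j(\bx;\sigma^-)\le\max\{f_j(\bo;\sigma^-)-R',\ f_j(\bc;\sigma^-)\}.
\]
If $x_j=c_j$, adding $\theta-x_j$ bounds the second branch by $\Phi$. Otherwise $R'=Q_j\le f_j(\bo;\sigma^-)-f_j(\bc;\sigma^-)$ by \eqref{eq:mono}. The maximum is then its first entry, and the second branch is at most $f_{j-1}(\bo;\sigma)-R$.

For $j=1$ and $\sigma=r$, the right side of \eqref{eq:ind} is $D_t(\by;r)$ by \eqref{eq:cut2}. Lemma~\ref{lem:proc} now gives $\Gamma_t(\mathbf v_t)=0$ in every interval. \hfill\qedsymbol

\subsection{Proof of Proposition \ref{prop:look}}
Consider the instance that remains at time $t$ after any feasible actions. Its present loads are booked, with durations $y_{i,t}/\bar v_i$. It satisfies A2 and has a narrowing tariff. By Theorem~\ref{thm:main}(a), some feasible action has $\Gamma_t=0$ for every future. The minimum of the conditional expectation of $\Gamma_t\ge0$ is therefore zero, which proves the first claim.

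Allowing unserved demand at the price $\pi_{\max}$ does not change $V_{t+1}$ on demands that can be completed. The dual of this linear program gives subgradients of $V_{t+1}$ with entries in $[0,\pi_{\max}]$. Thus $\Gamma_t$ is convex, with subgradients of norm at most $\pi_{\max}\sqrt M$, on a box of diameter at most $C$. After $m$ steps, the averaged projected stochastic subgradient method has expected error at most the product of these two numbers divided by $\sqrt m$ \cite{nemirovski}. Sum over $t$. \hfill\qedsymbol

\subsection{Proof of Theorem \ref{thm:large}}
We first reduce to finitely many types. Take a session with rating $\bar v$ and duration $k+f$, where $k$ is an integer and $0\le f<1$. Replace it by two sessions with the same window: one with rating $(1-f)\bar v$ and duration $k$, and one with rating $f\bar v$ and duration $k+1$. Discard any session with zero demand.

The sum of schedules for the two parts is a schedule for the original session. Conversely, an extreme schedule for the original session has $k$ entries $\bar v$, one entry $f\bar v$ if $f>0$, and zeros elsewhere, so it is such a sum. By convexity, every schedule is such a sum. The replacement can be made on arrival, and it preserves the clairvoyant bill.

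A \emph{type} is a window together with an integer duration. Let $\mu_i$ be the expected total rating of type $i$ in one household. Types with $\mu_i=0$ almost surely do not occur. Let $K\le T^3$ be the number of other types. There is nothing to prove if $K=0$. Otherwise let $\mu$ be the least of their means, and put $\epsilon=\mu/(2K+3)$.

Treat all sessions of type $i$ in the community as one load, with $b_i=n(\mu_i-\epsilon)$ and $e_i=2n\epsilon$. For $r_t$, take the band of radius $n\epsilon$ about the mean aggregate net generation, truncated at zero. Then
\[
w_t+e(A_t)\le2n\epsilon(K+1)=n(\mu-\epsilon),
\]
so A2 holds. Follow Theorem~\ref{thm:main}(a) while all observations respect these bounds, and use any feasible actions afterwards.

By Hoeffding's inequality, each of the $T+K\le2T^3$ sums deviates from its mean by more than $n\epsilon$ with probability at most $2e^{-\nu n}$, where $\nu=\epsilon^2/(2B^2)$. This proves the first claim. Regret never exceeds $\pi_{\max}$ times the total demand, which is at most $nBT$. This proves the second. \hfill\qedsymbol

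\subsection{Proof of Theorem \ref{thm:long}}
Fix $t$ with $A_t\ne\emptyset$ and condition on the history. The look-ahead policy minimizes $\EE[\Gamma_t]$, so by Lemma~\ref{lem:proc},
\begin{equation}\label{eq:step}
\EE[\Gamma_t(\mathbf v_t)]\le\Delta\,\EE[D_{t+1}(\by-\bx;r)-D_t(\by;r)]
\end{equation}
for every $\bx$ in $\mathcal X=\{\bo\le\bx\le\bc:\ x(\cN)\le r_t\}$.

\emph{Step 1: a loss requires crossing cuts.} Let $\bx$ minimize $\EE[D_{t+1}(\by-\bx;r)]$ over $\mathcal X$. By \eqref{eq:cut} this function is convex and nonincreasing, so we may take $x(\cN)=\min\{r_t,c(\cN)\}$. The subdifferential of a finite convex expectation is the expectation of the subdifferentials \cite[Ch.~7]{shapiro}. Hence there is a random maximizer $J$ in \eqref{eq:cut} for $D_{t+1}(\by-\bx;r)$, possibly using extra randomization, such that $\bx$ maximizes $\sum_i\Pr(i\in J)\,x_i$ over $\mathcal X$.

By \eqref{eq:cut2}, the difference in \eqref{eq:step} is at most
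\[
\min\{r_t,c(J)\}-x(J)\le C.
\]
The left side is zero unless there are $i\in J$ with $x_i<c_i$ and $j\notin J$ with $x_j>0$. For any distinct $i,j$ with $x_i<c_i$ and $x_j>0$, optimality of $\bx$ gives $\Pr(i\in J)\le\Pr(j\in J)$, and so
\[
\Pr(i\in J,\,j\notin J)\le\Pr(j\in J,\,i\notin J).
\]
Let $(\xi',r',J')$ be a conditionally independent copy of $(\xi,r,J)$, and let $\chi$ be the probability that $J$ and $J'$ cross at $t$. The product of the two probabilities above is at most $\chi$, so the first is at most $\sqrt\chi$. Therefore
\begin{equation}\label{eq:chi}
\EE[\Gamma_t(\mathbf v_t)]\le\Delta C\min\{1,M^2\sqrt\chi\}.
\end{equation}

\emph{Step 2: crossing is unlikely away from deadlines.} List the deadlines that are at least $t$, with multiplicity, as $T_{(1)}\le T_{(2)}\le\cdots$. Put $\gamma=\kappa^2v_0/(2C)\le1/2$. We claim that
\begin{equation}\label{eq:union}
\chi\le\sum_k4^{M+k}e^{-\gamma(T_{(k)}-t+1)}.
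\end{equation}
This is trivial if $T_{(1)}=t$. Otherwise, sets that cross at $t$ also cross at $t+1$. Let $s_0$ be the first later time at which they do not cross. Then $s_0-1=T_{(k)}$ for some $k$, and we take the least such $k$. At most $M+k-1$ loads are present during $t<s<s_0$.

Name the two copies so that $J\setminus J'$ misses $A_{s_0}$, and define $E$ by \eqref{eq:E}. Both sets are maximizers for the same demand vector $\by-\bx$. Moving $E$ from $J$ to $J'$ improves neither, so \eqref{eq:change} is nonnegative for $\sigma=r$ and $\sigma'=r'$. For $t<s<s_0$ we have $v_0\le\delta_s\le C$, and $h'_s\ge h_s+v_0$ by \eqref{eq:gap}. Consequently $\sum_{t<s<s_0}Z_s\ge0$, where
\[
Z_s=\int_{h_s}^{h_s+\delta_s}\big(\mathbbm 1_{\xi'_s>\zeta+v_0-w}-\mathbbm 1_{\xi_s>\zeta}\big)\,d\zeta .
\]

Now fix $k$, the naming, and the memberships in $J$ and $J'$ of those at most $M+k-1$ loads. For each such choice, $h_s$ and $\delta_s$ are constants. The corresponding variables $Z_s$ are independent, with $|Z_s|\le\delta_s$ and $\EE[Z_s]\le-\kappa\delta_s$. Hoeffding's lemma gives
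\[
\EE\big[e^{\kappa Z_s/C}\big]\le\exp\Big(-\frac{\kappa^2\delta_s}{C}+\frac{\kappa^2\delta_s^2}{2C^2}\Big)\le e^{-\gamma}.
\]
Their sum is thus nonnegative with probability at most $e^{-\gamma(T_{(k)}-t)}$. For each $k$ there are at most $2\cdot4^{M+k-1}$ choices, and $e^\gamma\le2$. A union bound proves \eqref{eq:union}.

\emph{Step 3: summing over time.} Let
\[
\omega_t=\min_k\frac{T_{(k)}-t+1}{k},\qquad\Lambda=4M^22^M .
\]
By \eqref{eq:union}, $\sqrt\chi\le2^M\sum_{k\ge1}(2e^{-\gamma\omega_t/2})^k$. If $e^{-\gamma\omega_t/2}\le1/4$, the series is at most $4e^{-\gamma\omega_t/2}$. Otherwise $\Lambda e^{-\gamma\omega_t/2}\ge1$. In both cases \eqref{eq:chi} gives
\[
\EE[\Gamma_t(\mathbf v_t)]\le\Delta C\min\{1,\Lambda e^{-\gamma\omega_t/2}\}.
\]

For any $z>0$, at most $Nz$ times $t$ satisfy $\omega_t\le z$. To see this, take the first such time. For some $k$, it begins an interval of at most $kz$ times that contains at least $k$ deadlines. Repeat with the first such time after that interval. The resulting intervals are disjoint, cover all such times, and have total length at most $Nz$. Hence
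\begin{align*}
\sum_t\min\{1,\Lambda e^{-\gamma\omega_t/2}\}
&\le\int_0^1\frac{2N}{\gamma}\ln\frac{\Lambda}{\zeta}\,d\zeta\\
&=\frac{2N(1+\ln\Lambda)}{\gamma}\le\frac{8NM}{\gamma}.
\end{align*}
Intervals with $A_t=\emptyset$ contribute no regret. The expected regret is therefore at most $8\Delta CNM/\gamma=16\Delta NMC^2/(\kappa^2v_0)$. \hfill\qedsymbol

\end{document}
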